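# Squeezing Cohorts Optimally: Lossless Inexact Proximal Steps and Matching Lower Bounds in Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning server usually communicates once with each cohort of clients. The method SPPM-AS of Yi et al. (2024) instead spends $K$ rounds on a proximal step for the cohort. Its main theorem assumes that this step is exact and depends on the least curved cohort. We remove both restrictions. For every $K\ge1$ and every stepsize, an explicit solver retains the same convergence neighborhood bound. Average curvature can replace minimal curvature, and clients may be nonconvex. For smooth convex clients, we then determine, up to absolute constants, the minimax number of cohorts for every $K$ and the minimax total number of rounds. The lower bounds cover randomized methods with local training. They show that cohort reuse can beat every single-round method by a factor of order $\sqrt\kappa$, where $\kappa$ is the condition number.

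## 1 Introduction

Cross-device federated learning (FL) trains one model on a large population of intermittently available devices. The objective is
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
The server works with a sequence of random cohorts $S_t$. FedAvg (McMahan et al., 2017) spends one communication round on each. Yi et al. (2024) proposed spending $K$ rounds to evaluate $x_{t+1}=\operatorname{prox}_{\gamma f_{S_t}}(x_t)$, where $f_{S_t}$ is the cohort loss. Their main theorem, also found in Richtárik et al. (2024), states that
$$\mathbb E\|x_t-x_\star\|^2\le\frac{\|x_0-x_\star\|^2}{(1+\gamma\mu_{\rm AS})^{2t}}+\frac{\gamma\sigma_\star^2}{\gamma\mu_{\rm AS}^2+2\mu_{\rm AS}}.\tag{2}$$
Here $\mu_{\rm AS}>0$ is the smallest strong convexity constant of a cohort, and $\sigma_\star^2$ is the gradient variance at the solution.

This bound does not involve $K$, so it cannot explain the communication savings seen in their experiments. A single flat cohort also makes it vacuous. Existing remedies address these issues separately. Asi and Duchi (2019) use average curvature, with exact steps and convex losses. Khaled and Jin (2023) and Tovmasyan et al. (2025) allow inexact steps, at the price of a larger neighborhood.

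Let $\bar\mu$ be the average curvature and $\omega$ its relative variance across cohorts. Let $L$ be the smoothness constant and $\varepsilon$ the target mean squared error. Given $\sigma\ge\sigma_\star$ and $R\ge\|x_0-x_\star\|$, write
$$\kappa:=\frac L{\bar\mu},\qquad \nu:=\frac{\sigma^2}{\bar\mu^2\varepsilon},\qquad\Lambda:=\log\frac{R^2}\varepsilon.$$
We make three *contributions*.

- **A stronger convergence theorem.** Theorem 2 contains (2) as a special case. It allows finitely many rounds per cohort with no increase in the neighborhood, and it allows nonconvex clients. It needs neither smoothness nor similarity.

- **The optimal number of cohorts for every $K$.** For smooth convex clients, Theorem 4 shows that the minimax number of cohorts has order
$$1+\nu+\left(\frac1{\log(1+1/\omega)}+\frac{\sqrt\kappa}K+\frac\kappa{K^2}\right)\Lambda.$$

- **The optimal total communication.** Theorem 5 shows that the minimax number of rounds has order $\nu+\sqrt{\kappa\nu}+(\omega+\sqrt\kappa)\Lambda$. Single-round methods need order $\nu+\kappa\Lambda$, even if clients solve their own proximal problems exactly.

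## 2 Method

**Assumption 1.** Each $f_i$ is differentiable, and $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex for some $\mu_i\in\mathbb R$. The average $\bar\mu:=\frac1n\sum_i\mu_i$ is positive.

Individual $\mu_i$ may be zero or negative. The function $f$ is still strongly convex, and $x_\star$ denotes its minimizer.

### 2.1 Sampling Distribution

Cohorts are independent copies of a nonempty random set $S\subseteq[n]$ with law $\mathcal S$ and $p_i:=\operatorname{Prob}(i\in S)>0$. For $C$ in the support of $\mathcal S$, put
$$f_C:=\sum_{i\in C}\frac{f_i}{np_i},\qquad \mu_C:=\sum_{i\in C}\frac{\mu_i}{np_i},\qquad g_C:=\nabla f_C(x_\star).$$
Then $\mathbb Ef_S=f$, $\mathbb E\mu_S=\bar\mu$ and $\mathbb Eg_S=0$. Define
$$\mu_{\rm AS}:=\min_C\mu_C,\qquad \omega:=\frac{\operatorname{Var}(\mu_S)}{\bar\mu^2},\qquad \sigma_\star^2:=\mathbb E\|g_S\|^2.$$
Smoothness is used only to count rounds.

**Assumption 2.** Each $\nabla f_C$ is $L$-Lipschitz.

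### 2.2 Core Algorithm

For a cohort $C$, a point $x$ and a stepsize $\gamma\in(0,\infty]$, let
$$\Phi(u):=f_C(u)+\frac1{2\gamma}\|u-x\|^2,\qquad m:=\mu_C+\frac1\gamma.$$
We always require $m>0$, so that $\Phi$ is $m$-strongly convex.

**Definition.** For $\alpha\in(0,1]$, a point $z$ is an *$\alpha$-prox point* if
$$\|z-u\|^2\le(1-\alpha)\|x-u\|^2+\frac{2\alpha}m\big(\Phi(u)-\min\Phi\big)\quad\text{for all }u.\tag{3}$$

Algorithm 1 computes such points with an accelerated method of similar-triangles type (Gasnikov and Nesterov, 2018). It returns the auxiliary iterate $z_K$ in place of the usual output $y_K$.

> **Algorithm 1: SPPM-AS with $K$ local rounds**
>
> **Input:** $x_0,\mathcal S,\gamma,K$ and $\theta>0$. Set $B_k=\sinh^2(k\theta)$ and $b_k=B_{k+1}-B_k$.
>
> For $t=0,1,\dots$:
>
> 1. Draw $S_t\sim\mathcal S$. Define $\Phi,m$ with $C=S_t$ and $x=x_t$. Set $y_0=z_0=x_t$.
> 2. For $k=0,\dots,K-1$:
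>    - Broadcast $w_k=(B_ky_k+b_kz_k)/B_{k+1}$ and collect $\nabla f_C(w_k)$.
>    - Set $z_{k+1}=\big[(1+B_k)z_k+b_k(w_k-\nabla\Phi(w_k)/m)\big]/(1+B_{k+1})$.
>    - Set $y_{k+1}=(B_ky_k+b_kz_{k+1})/B_{k+1}$.
> 3. Set $x_{t+1}=z_K$.

**Lemma 1 (Local solvers).** Let Assumption 1 hold.

(a) The exact proximal point is a $1$-prox point.

(b) Under Assumption 2, if $4(L-\mu_C)\sinh^2\theta\le m$, then $z_K$ is an $\alpha$-prox point with $\alpha=\tanh^2(K\theta)$.

(c) Without Assumption 2, for every $\alpha<1$, finitely many rounds of values and gradients produce an $\alpha$-prox point.

A value of $\theta$ that satisfies (b) for $\mu_C=\mu_{\rm AS}$ satisfies it for every cohort.

**Theorem 2 (Convergence of inexact SPPM-AS).** Let Assumption 1 hold, and let $\gamma\in(0,\infty)$ satisfy $1+\gamma\mu_{\rm AS}>0$. Suppose that each $x_{t+1}$ is an $\alpha$-prox point for $(S_t,x_t,\gamma)$. Put $q_C:=(1+\gamma\mu_C)^{-2}$. For $\beta\ge\max_Cq_C$, define
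$$a_\beta:=\beta-\left(\mathbb E\frac1{\beta-q_S}\right)^{-1},\qquad\rho:=1-\alpha(1-a_\beta),$$
with $a_\beta:=\beta$ when $\beta=\max_Cq_C$. If $a_\beta<1$, then for all $t\ge0$,
$$\mathbb E\|x_t-x_\star\|^2\le\rho^t\|x_0-x_\star\|^2+(1-\rho^t)\frac{\beta\gamma^2\sigma_\star^2}{1-a_\beta}.\tag{4}$$
In particular, if $\mu_{\rm AS}>0$, then for every $\gamma>0$,
$$\mathbb E\|x_t-x_\star\|^2\le\left(1-\alpha+\frac\alpha{(1+\gamma\mu_{\rm AS})^2}\right)^t\|x_0-x_\star\|^2+\frac{\gamma\sigma_\star^2}{\gamma\mu_{\rm AS}^2+2\mu_{\rm AS}}.\tag{5}$$
Whatever the sign of $\mu_{\rm AS}$, if $1/\gamma\ge16\max\{(1+\omega)\bar\mu,-\mu_{\rm AS}\}$, then
$$\mathbb E\|x_t-x_\star\|^2\le(1-\alpha\gamma\bar\mu)^t\|x_0-x_\star\|^2+\frac{2\gamma\sigma_\star^2}{\bar\mu}.\tag{6}$$

All proofs are in Appendix B.

**Theorem interpretation.** Taking $\alpha=1$ in (5) gives (2). The limiting neighborhood does not depend on $\alpha$, so stopping the local solver early affects only the contraction factor. This holds even for $K=1$.

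**Interpolation regime.** If $\sigma_\star=0$ and $\mathbb Eq_S<1$, letting $\beta\to\infty$ gives the factor $1-\alpha+\alpha\mathbb Eq_S$. For exact steps, the losses $f_i=\frac{\mu_i}2\|\cdot-x_\star\|^2$ attain it.

**Iteration complexity.** Decreasing the stepsize in stages gives the following bound.

**Corollary 3.** Let Assumptions 1 and 2 hold, let $\varepsilon<R^2$, and set
$$\chi:=\max\{1+\omega,\ -\mu_{\rm AS}/\bar\mu,\ \kappa/K^2\}.$$
With an explicit stepsize schedule, Algorithm 1 reaches $\mathbb E\|x_T-x_\star\|^2\le\varepsilon$ using
$$T\le32\nu+64\chi\lceil\log_2(R^2/\varepsilon)\rceil$$
cohorts. For any solver with $\alpha\ge1/2$, the same holds without Assumption 2 and without the entry $\kappa/K^2$.

By comparison, Yi et al. derive a bound of order $\big(1+\sigma^2/(\mu_{\rm AS}^2\varepsilon)\big)\Lambda$ for exact steps.

### 2.3 Arbitrary Sampling Examples

The constant $\bar\mu$ does not depend on the sampling. At high accuracy, Corollary 3 therefore ranks samplings by $\sigma_\star^2$ alone. The values of $\omega$ below follow from the usual variance formulas.

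**Nice Sampling (NICE).** For a uniformly random subset of size $\tau$,
$$\omega=\frac{n-\tau}{\tau(n-1)}\cdot\frac1n\sum_i\left(\frac{\mu_i}{\bar\mu}-1\right)^2.$$
Suppose that half of the $\mu_i$ equal $1$, the others equal $\delta\le1$, and $\tau\le n/2$. The complexity obtained from (2) grows like $\delta^{-2}$ as $\delta\downarrow0$, and (2) does not apply for $\delta\le0$. For $\alpha\ge1/2$, Corollary 3 gives $O(1+\sigma^2/\varepsilon+\Lambda)$ uniformly over $\delta\in[-1/2,1]$.

**Block Sampling (BS).** If block $C_j$ of a partition is drawn with probability $\pi_j$, then
$$1+\omega=\frac1{n^2\bar\mu^2}\sum_j\frac1{\pi_j}\Big(\sum_{i\in C_j}\mu_i\Big)^2.$$

**Stratified Sampling (SS).** If one client is drawn uniformly from each block $C_j$, whose mean curvature is $\bar\mu_j$, then
$$\omega=\frac1{n^2\bar\mu^2}\sum_j|C_j|\sum_{i\in C_j}(\mu_i-\bar\mu_j)^2.$$

## 3 Communication Cost

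### 3.1 Objectives and Admissible Methods

Fix $\bar\mu,L,\omega,\sigma,R$. Consider all instances, with any $n,d,\mathcal S$, that satisfy Assumptions 1 and 2 and
$$\mu_i\ge0,\qquad\operatorname{Var}(\mu_S)\le\omega\bar\mu^2,\qquad\sigma_\star\le\sigma,\qquad x_0=0,\qquad\|x_\star\|\le R.$$
We take $\kappa\ge2$, $\varepsilon\le R^2/4$ and $0\le\omega\le\kappa-1$. The last condition loses nothing, since $0\le\mu_C\le L$.

A method knows these parameters, together with $n,d,\mathcal S$ and the $\mu_i$. In each round, the clients of the current cohort make adaptive oracle calls and then share the results. A call by client $i$ returns $f_i(y)$, $\nabla f_i(y)$ and $\operatorname{prox}_{\eta f_i}(y)$, for any chosen $y$ and $\eta>0$.

The total number of calls may have any finite bound independent of $d$. Randomization, memory and the choice of query points are unrestricted. Each drawn cohort costs at least one round. A method *succeeds* if its output satisfies $\mathbb E\|\hat x-x_\star\|^2\le\varepsilon$ on every instance. We write $\asymp$ for equality up to absolute constant factors.

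### 3.2 A Fixed Number of Local Communication Rounds

**Theorem 4 (Optimal number of cohorts).** For every $K\ge1$, the smallest number of cohorts with which a method using at most $K$ rounds per cohort can succeed is
$$T^\star(K)\asymp1+\nu+\left(\frac1{\log(1+1/\omega)}+\frac{\sqrt\kappa}K+\frac\kappa{K^2}\right)\Lambda.$$
The first fraction is read as zero when $\omega=0$.

For $\omega=0$, the total cost is
$$KT^\star(K)\asymp K(1+\nu)+(\sqrt\kappa+\kappa/K)\Lambda.$$
When $1+\nu\ll\kappa\Lambda$, the right side first falls and then rises with $K$. This agrees qualitatively with the experiments of Yi et al.

### 3.3 A Varying Number of Local Communication Rounds

**Theorem 5 (Optimal total communication).** If the number of rounds may vary between cohorts, the smallest total number of rounds with which a method can succeed is
$$N^\star\asymp\nu+\sqrt{\kappa\nu}+(\omega+\sqrt\kappa)\Lambda.$$

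Both upper bounds are attained by Algorithm 1 with scheduled parameters and a warm start that may skip cohorts. Clients keep no state and compute only gradients.

**When reuse pays.** Theorem 4 gives $T^\star(1)\asymp\nu+\kappa\Lambda$. Hence $T^\star(1)/N^\star\to\infty$ exactly when $\kappa\to\infty$, $\omega=o(\kappa)$ and $\nu=o(\kappa\Lambda)$. For bounded $\nu$ and $\omega$, the ratio has order $\sqrt\kappa$.

**Scope.** These are worst-case statements over samplings, populations and dimensions. The instance giving $\kappa/K^2$ uses block sampling with two clients per block, a population much larger than $T^2$, and exponentially large dimension. Particular samplings or small populations can be easier.

## 4 Conclusion

The SPPM-AS guarantee survives finitely many local rounds with its neighborhood unchanged, and it needs positive curvature only on average. For smooth convex clients, the resulting communication costs are minimax optimal with no logarithmic gap. We leave open lower bounds for individual samplings, the optimal dependence on negative curvature, and schedules that do not require the problem parameters.

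## A Related Work

### A.1 Cross-Device Federated Learning and Sample Reuse

Yi et al. (2024) proposed cohort reuse and supported its benefit experimentally. Repeated work on one minibatch also appears in Wang et al. (2017) and Agarwal et al. (2020).

Woodworth and Srebro (2021) limit acceleration when noise is bounded only at the optimum. Novoselov et al. (2026) give nearly tight rates for stored samples under convex interpolation. Those settings do not require strongly convex samples. Assran and Rabbat (2020) show that Nesterov's method can fail even with such samples. Our lower bound applies to every admissible method and every $K$, on instances where each cohort alone determines $x_\star$.

### A.2 Stochastic Proximal Point Method

Averaging the curvature is not new for exact steps with convex losses. Patrascu and Necoara (2017) do so under smoothness, and Asi and Duchi (2019) do so without it, allowing matrix-valued curvature.

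Khaled and Jin (2023), and an appendix lemma of Yi et al., allow an absolute proximal error that enters the neighborhood. When all $\mu_C$ are equal, the accelerated implementation of Khaled and Jin gives the upper bound of Theorem 5 up to logarithmic factors. Tovmasyan et al. (2025, Theorem 6.4) allow relative errors under similarity and a stepsize restriction, again with a larger neighborhood.

### A.3 Local Solvers and Proof Techniques

Passing an inner potential inequality to an outer method is the idea behind gradient sliding (Lan, 2016). Lemma 1(c) uses cutting planes (Kelley, 1960), and the staged schedule follows Ghadimi and Lan (2013).

Splitting a chain between two clients is due to Arjevani and Shamir (2015). Direct sums of chains are standard (Woodworth and Srebro, 2016; Lan and Zhou, 2018), as are the mean-estimation and rare-client examples below. Our rotation argument is in the spirit of Braverman et al. (2020) and Chewi et al. (2023). The ingredient we add is a chain with a heavy last coordinate, tensored over all cohorts.

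## B Missing Proofs

### B.1 Facts Used in the Proofs

**Fact 1 (Quadratic bounds).** By strong convexity,
$$\widehat\Phi_w(u):=\Phi(w)+\langle\nabla\Phi(w),u-w\rangle+\frac m2\|u-w\|^2\le\Phi(u).$$
Minimizing over $u$ gives $\Phi(w)-\min\Phi\le\|\nabla\Phi(w)\|^2/(2m)$. Under Assumption 2, also $\Phi(u)\le\widehat\Phi_w(u)+\frac{L-\mu_C}2\|u-w\|^2$.

**Fact 2 (Recurrence).** If $r_{t+1}\le\rho r_t+c$ with $0\le\rho<1$, then $r_t\le\rho^tr_0+(1-\rho^t)c/(1-\rho)$.

### B.2 Proof of Lemma 1

**(a)** This is the quadratic growth of $\Phi$ around its minimizer.

**(b)** We have
$$b_k=\sinh\theta\,\sinh((2k+1)\theta)\le2\sinh\theta\,\sinh((k+1)\theta)\cosh(k\theta).$$
The condition on $\theta$ therefore gives $(L-\mu_C)b_k^2\le mB_{k+1}(1+B_k)$.

The point $z_{k+1}$ minimizes the quadratic
$$\Psi(u):=\frac{2b_k}m\widehat\Phi_{w_k}(u)+(1+B_k)\|u-z_k\|^2,$$
so $\Psi(z_{k+1})=\Psi(u)-(1+B_{k+1})\|u-z_{k+1}\|^2$ for all $u$. Also $y_{k+1}-w_k=b_k(z_{k+1}-z_k)/B_{k+1}$. Fact 1 and convexity of $\widehat\Phi_{w_k}$ give
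$$\begin{aligned}
\frac{2B_{k+1}}m\Phi(y_{k+1})
&\le\frac{2B_k}m\Phi(y_k)+\frac{2b_k}m\widehat\Phi_{w_k}(z_{k+1})+\frac{(L-\mu_C)b_k^2}{mB_{k+1}}\|z_{k+1}-z_k\|^2\\
&\le\frac{2B_k}m\Phi(y_k)+\Psi(z_{k+1}).
\end{aligned}$$
Since $\widehat\Phi_{w_k}(u)\le\Phi(u)$, the quantity
$$\frac{2B_k}m\big(\Phi(y_k)-\Phi(u)\big)+(1+B_k)\|z_k-u\|^2$$
is nonincreasing in $k$. It starts at $\|x-u\|^2$. Use $\Phi(y_K)\ge\min\Phi$ and divide by $1+B_K$. This yields (3) with $\alpha=B_K/(1+B_K)=\tanh^2(K\theta)$.

**(c)** Set $\delta=m(1-\alpha)/\alpha$ and $w_0=x$. Let $\Phi_k=\max_{j\le k}\widehat\Phi_{w_j}$ and $w_{k+1}=\arg\min\Phi_k$. Let $z_k$ minimize $\Phi_k+\frac\delta2\|\cdot-x\|^2$, with minimum value $V_k$. Stop when $\min_{j\le k}\Phi(w_j)\le V_k$. At that point, strong convexity gives
$$\frac{m+\delta}2\|u-z_k\|^2\le\Phi(u)-\min\Phi+\frac\delta2\|u-x\|^2,$$
which is (3).

If $x$ minimizes $\Phi$, the test passes at $k=0$. Otherwise, suppose it never passes. All $w_{k+1}$ lie in the bounded set $\{\widehat\Phi_x\le\min\Phi\}$, so $\min_{j\le k}\|w_{k+1}-w_j\|\to0$. On a ball containing the iterates, $\Phi$ and the $\widehat\Phi_{w_j}$ are uniformly Lipschitz, and $\widehat\Phi_{w_j}(w_j)=\Phi(w_j)$. Hence $\Phi(w_{k+1})-\Phi_k(w_{k+1})\to0$.

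These two values bracket $\min\Phi$. Thus both converge to it, and $w_k\to\arg\min\Phi\ne x$. Finally,
$$V_k\ge\Phi_k(w_{k+1})+\frac{m\delta}{2(m+\delta)}\|w_{k+1}-x\|^2.$$
So $\liminf V_k>\min\Phi$, and the test eventually passes. ∎

### B.3 Proof of Theorem 2

Put $e=x-x_\star$. Apply (3) at $u=x_\star$, and then Fact 1 with $\nabla\Phi(x_\star)=g_C-e/\gamma$:
$$\|z-x_\star\|^2\le(1-\alpha)\|e\|^2+\alpha\frac{\|g_C-e/\gamma\|^2}{m^2}.\tag{7}$$
This also holds for $\gamma=\infty$. For finite $\gamma$, the last term is $\alpha q_C\|u_C\|^2$, where $u_C:=e-\gamma g_C$.

We have $\mathbb Eu_S=e$ and $\mathbb E\|u_S\|^2=\|e\|^2+\gamma^2\sigma_\star^2$. For $\beta>\max_Cq_C$, Cauchy–Schwarz gives
$$\|e\|^2\le\mathbb E\big[(\beta-q_S)^{-1}\big]\;\mathbb E\big[(\beta-q_S)\|u_S\|^2\big].$$
Rearranging,
$$\mathbb E\big[q_S\|u_S\|^2\big]\le a_\beta\|e\|^2+\beta\gamma^2\sigma_\star^2.$$
For $\beta=\max_Cq_C$, this inequality is immediate.

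By the tower property, $r_t:=\mathbb E\|x_t-x_\star\|^2$ satisfies $r_{t+1}\le\rho r_t+\alpha\beta\gamma^2\sigma_\star^2$. Jensen's inequality gives $a_\beta\ge\mathbb Eq_S>0$, so $\rho\in(0,1)$. Fact 2 proves (4), and $\beta=\max_Cq_C$ gives (5).

For (6), put $s=\gamma\mu_C\ge-1/16$. Then $q_C\le(1+2s)^{-1}<2$, and
$$\frac1{2-q_C}\le\frac{1+2s}{1+4s}=1-2s+\frac{8s^2}{1+4s}\le1-2s+16s^2.$$
The mean of the right side is $1-2\gamma\bar\mu+16\gamma^2(1+\omega)\bar\mu^2\le1-\gamma\bar\mu$. Therefore $a_2\le2-(1-\gamma\bar\mu)^{-1}\le1-\gamma\bar\mu$. Apply (4) with $\beta=2$. ∎

These proofs use only that $f_C-\frac{\mu_C}2\|\cdot\|^2$ is convex. We may therefore replace the $\mu_C$ by smaller numbers with positive mean. We may also replace $\omega$ by an upper bound and, by conditioning, start from a random point.

### B.4 Proof of Corollary 3

Let $J=\lceil\log_2(R^2/\varepsilon)\rceil$ and $\varepsilon_j=2^{J-j}\varepsilon$. In stage $j=1,\dots,J$, set
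$$h_j=\max\left\{16\chi,\frac{4\sigma^2}{\bar\mu^2\varepsilon_j}\right\},\qquad\gamma_j=\frac1{\bar\mu h_j},$$
and use $\lceil3h_j\rceil\le4h_j$ cohorts. If $\alpha\ge1/2$, then (6) reduces an error of at most $2\varepsilon_j$ to at most $2e^{-3/2}\varepsilon_j+\varepsilon_j/2\le\varepsilon_j$. The number of cohorts is at most $\sum_j4h_j\le64\chi J+32\nu$.

It remains to obtain $\alpha\ge1/2$ from Algorithm 1. Take $\theta=1/K$, so that $4\sinh^2\theta\le6/K^2$. Whenever
$$K^2\ge16\gamma_jL,\tag{8}$$
we have
$$4\gamma_j(L-\mu_C)\sinh^2\theta\le\frac6{16}+\frac6{16}\le1+\gamma_j\mu_C.$$
Lemma 1(b) then gives $\alpha=\tanh^2(1)>1/2$. Condition (8) follows from $\chi\ge\kappa/K^2$. ∎

### B.5 Upper Bound in Theorem 4

If $\omega>1$ or $K^2<\kappa$, then $\chi\le2\max\{\omega,\kappa/K^2\}$. Corollary 3 suffices, because $\omega\le1/\log(1+1/\omega)$.

Now let $\omega\le1$ and $K^2\ge\kappa$. We begin with a warm start that skips cohorts with $\mu_C<\bar\mu/2$. By Cantelli's inequality, a cohort is skipped with probability $\pi\le4\omega/(1+4\omega)\le4/5$.

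On all other cohorts, use $\gamma=\infty$ and $\theta=1/(3\sqrt\kappa)$. These satisfy Lemma 1(b), since $\sinh^2\theta\le1/(8\kappa)$. With $\rho=1-\alpha(1-\pi)$, inequality (7) gives
$$r_{t+1}\le\rho r_t+\frac{4\alpha\sigma^2}{\bar\mu^2},\qquad\text{hence}\qquad r_t\le\rho^tR^2+20\nu\varepsilon.$$

Let $\zeta=\max\{\pi,1-\alpha\}$, which lies in $(0,\cosh^{-2}(1/3)]$. Then $\rho\le\zeta(2-\zeta)$. On this interval, $\log(\zeta(2-\zeta))/\log\zeta$ is continuous and positive, and it tends to $1$ at zero. Thus $\log(1/\rho)=\Omega(\log(1/\zeta))$.

Moreover,
$$\log\frac1\pi\ge\frac14\log\Big(1+\frac1\omega\Big),\qquad\log\frac1{1-\alpha}=2\log\cosh\frac K{3\sqrt\kappa}=\Omega\Big(\frac K{\sqrt\kappa}\Big).$$
So $\lceil\Lambda/\log(1/\rho)\rceil$ cohorts fit within the claimed bound, and they reduce the error to $(1+20\nu)\varepsilon$. Corollary 3, with $\chi\le2$, finishes in $O(1+\nu)$ further cohorts. ∎

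### B.6 Upper Bound in Theorem 5

Let $M=(1+\omega)\bar\mu$ and $\tilde\mu_C=\min\{\mu_C,M\}$. Since $\tilde\mu_C\ge\mu_C-\mu_C^2/(4M)$, we have $\mathbb E\tilde\mu_S\ge3\bar\mu/4$. Let $\mu_\circ$ be a median of $\tilde\mu_S$ under the law reweighted by $\tilde\mu_S$. Then
$$\mathbb E\big[\tilde\mu_S\mathbf 1\{\tilde\mu_S\le\mu_\circ\}\big]\ge\frac{3\bar\mu}8,\qquad\mathbb E\big[\tilde\mu_S\mathbf 1\{\tilde\mu_S\ge\mu_\circ\}\big]\ge\frac{3\bar\mu}8.\tag{9}$$
In particular, $\mu_\circ\ge3\bar\mu/8$.

**Warm start.** Draw at most $\lceil\frac83(1+\omega)\log(4R^2/\varepsilon)\rceil$ cohorts. Accept a drawn cohort $C$ with probability $\tilde\mu_C\mathbf 1\{\tilde\mu_C\ge\mu_\circ\}/M$, and stop at the first acceptance. By (9), the probability of accepting none is at most $\varepsilon/(4R^2)$. In that event, keep $x_0$.

On the accepted cohort, use $\gamma=\infty$ and $\sinh^2\theta=3/(32\kappa)$. After $O(\sqrt\kappa\Lambda)$ rounds, Lemma 1(b) gives $1-\alpha\le\varepsilon/(4R^2)$. Under the law of the accepted cohort, the mean of $\|g_C\|^2/\mu_C^2$ is at most
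$$\varepsilon_\circ:=\frac{8\sigma^2}{3\mu_\circ\bar\mu}.$$
By (7), the mean squared error is now at most $\varepsilon/2+\varepsilon_\circ$. This phase costs $O((\omega+\sqrt\kappa)\Lambda)$ rounds. If $\varepsilon_\circ\le\varepsilon/2$, we are done.

**Noise reduction.** Otherwise, run the schedule of B.4 with $R^2$ replaced by $2\varepsilon_\circ$ and $\mu_C$ replaced by $\mu_C'=\min\{\mu_C,\mu_\circ\}$. By (9), the new mean $\bar\mu'$ lies in $[3\bar\mu/8,\bar\mu]$. Since $\mathbb E(\mu_S')^2\le\mu_\circ\bar\mu'$, we may take $\chi=\mu_\circ/\bar\mu'$. We enforce (8) by using $K_j=\lceil4\sqrt{\gamma_jL}\rceil$ rounds per cohort in stage $j$.

For $j\ge1$, we have $\varepsilon_j<2\varepsilon_\circ$, so $\sigma^2/(\bar\mu'^2\varepsilon_j)\ge3\chi/16$. Consequently $h_j=O(2^{j-J}\nu)$. Stage $j$ costs at most $4h_jK_j=O(h_j+\sqrt{\kappa h_j})$ rounds. These costs sum to $O(\nu+\sqrt{\kappa\nu})$. ∎

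### B.7 Two Lemmas for the Lower Bounds

Consider an instance in the class with $f_i(x)=\frac12x^\top A_ix-v_i^\top x$ on $\mathbb R^D$ and solution $c_\star$. Order the oracle calls by round and, within a round, by client index. We let each call depend on all earlier ones, which only strengthens the method.

Set $W_0=\{0\}$. If call $k$ is made by client $i$, let $W_k$ be the smallest $A_i$-invariant subspace containing $W_{k-1}$ and $v_i$. Write $W$ for the final subspace.

**Lemma 6 (Reduction to subspaces).** Suppose that $\operatorname{dist}^2(c_\star,W)\ge\Delta$ for every call sequence allowed by a communication budget, where $\Delta$ depends only on the cohort sequence. If some method succeeds within that budget, then $\varepsilon\ge\mathbb E\Delta$.

*Proof.* Let $H$ bound the number of calls. Identify $\mathbb R^{DM}$ with the $D\times M$ matrices, and define
$$F_i(X)=\tfrac12\operatorname{tr}(X^\top A_iX)-v_i^\top Xe_1.$$
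This instance has the same parameters and has solution $c_\star e_1^\top$. Run the method on the functions $F_i\circ U^\top$, where $U$ is a uniformly random orthogonal map of $\mathbb R^{DM}$. Fix the cohort sequence and the method's random bits.

We reveal $U$ only as needed. Suppose it has been revealed on a subspace $V$, initially $\{0\}$. Given the history, $U$ is uniform among the orthogonal maps that agree with the revealed part.

When the method submits a query or output outside $UV$, the map $U^\top$ sends its normalized component in $(UV)^\perp$ to a uniform unit vector of $V^\perp$. We generate this vector by projecting and normalizing a fresh standard Gaussian matrix $G_k$, and we add it to $V$. We then compute the answers for $F_i$, add the vector answers to $V$, and reveal their images under $U$.

Thus, in unrotated coordinates, every query and the output lie in the span of earlier answers and the independent Gaussian matrices $G_1,\dots,G_{H+1}$. Let $Z\subseteq\mathbb R^M$ be the span of the rows of these matrices, and fix $w\in Z^\perp$.

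We claim that every query or answer $X$ up to call $k$ satisfies $Xw\in W_k$. Indeed, $G_jw=0$, and the gradient and proximal answers to a query $X$ map $w$ to
$$A_iXw-w_1v_i\qquad\text{and}\qquad(I+\eta A_i)^{-1}(Xw+\eta w_1v_i).$$
The claim follows by induction. In particular, the output satisfies $\widehat Xw\in W$.

Let $\Pi$ be the projection onto $Z^\perp$. Taking $w$ to be the unit vector along $\Pi e_1$ gives
$$\|\widehat X-c_\star e_1^\top\|_F^2\ge\|\Pi e_1\|^2\operatorname{dist}^2(c_\star,W).$$
The law of $Z$ is rotation invariant, and $\dim Z\le D(H+1)$. Hence $\mathbb E\|\Pi e_1\|^2\ge1-D(H+1)/M$. Since the method succeeds for every $U$,
$$\varepsilon\ge\mathbb E\Delta-R^2D(H+1)/M.$$
Let $M\to\infty$. ∎

In $\mathbb R^\ell$, let $E_k$ be the span of the first $\min\{k,\ell\}$ coordinate vectors.

**Lemma 7 (A chain with a heavy end).** For every $s>0$ and integer $\ell\ge2$, there are symmetric matrices $0\preceq P,Q\preceq2I$ and a unit vector $c\in\mathbb R^\ell$ such that:

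(a) $(s^2I+P+Q)c\in E_1$;

(b) $E_k$ is $P$-invariant for odd $k$ and $Q$-invariant for even $k$;

(c) $c_\ell^2\ge\cosh^{-2}(2\ell s)$.

*Proof.* Define $\vartheta$ by $2\sinh(\vartheta/2)=s$, so that $\vartheta\le s$. Put $y_j=\sinh((2\ell-j)\vartheta)$. Then $y_{j-1}+y_{j+1}=(2+s^2)y_j$. Set
$$\psi:=\frac{y_{\ell-1}-y_\ell}{s^2y_\ell}\ge\frac{e^\vartheta-1}{s^2}=\frac1{1-e^{-\vartheta}}>1.$$
Let $a_1=e_1$, let $a_j=e_j-e_{j-1}$ for $1<j<\ell$, and let $a_\ell=\psi^{-1/2}e_\ell-e_{\ell-1}$. Define
$$P=\sum_{j\text{ odd}}a_ja_j^\top,\qquad Q=\sum_{j\text{ even}}a_ja_j^\top.$$
The vectors in each sum have disjoint supports and squared norms at most $2$. This proves the spectral bounds. Only $a_{k+1}$ links $E_k$ to its orthogonal complement, which proves (b).

Let $c$ be the normalization of $\tilde c=(y_1,\dots,y_{\ell-1},\sqrt\psi\,y_\ell)$. The recurrence and the definition of $\psi$ give $(s^2I+P+Q)\tilde c=y_0e_1$, which proves (a).

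Finally, $y_{\ell-1}-y_\ell\ge\vartheta\cosh(\ell\vartheta)$, so $\tilde c_\ell^2\ge\vartheta\sinh(2\ell\vartheta)/(2s^2)$. Also $\sum_{j<\ell}\tilde c_j^2\le\ell\sinh^2(2\ell\vartheta)$. Since $\sinh(x)/x$ is increasing,
$$\frac{1-c_\ell^2}{c_\ell^2}\le\frac{2\ell s^2\sinh(2\ell\vartheta)}\vartheta\le2\ell s\sinh(2\ell s)\le\sinh^2(2\ell s).$$
This proves (c). ∎

### B.8 Lower Bounds in Theorems 4 and 5

We apply Lemma 6 to four families. Taking $W=\{0\}$ in any of them shows that at least one cohort is needed.

**Family 1: noise.** Assume $\sigma>0$. Sample one of $n>T$ clients uniformly. In a space with orthonormal basis $e_0,\dots,e_n$, take
$$A_i=\bar\mu I,\qquad v_i=\bar\mu Re_0+\sigma\Big(e_i-\frac1n\sum_{j=1}^ne_j\Big).$$
Then $c_\star=Re_0$, $\sigma_\star\le\sigma$, and all $\mu_C$ equal $\bar\mu$.

The space $W$ lies in $\operatorname{span}\{v_i:i\in\mathcal I\}$ for a set $\mathcal I\subset[n]$ of size $T$. It is therefore orthogonal to
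$$u=e_0-\frac{\bar\mu R}\sigma\Big(\sum_{i\in\mathcal I}e_i-\frac T{n-T}\sum_{i\in[n]\setminus\mathcal I}e_i\Big).$$
Thus $\operatorname{dist}^2(c_\star,W)\ge R^2/\|u\|^2$. Letting $n\to\infty$ gives $\varepsilon\ge(R^{-2}+T\bar\mu^2/\sigma^2)^{-1}$. Hence
$$T\ge3\nu/4.\tag{10}$$

**Family 2: rare curvature.** Assume $\omega>0$. Take $n=2$, $f_1(x)=\bar\mu x^2-2\bar\mu Rx$ and $f_2=0$. Draw $\{1\}$ with probability $1/(1+\omega)$, and draw $\{2\}$ otherwise.

The cohort curvatures are $(1+\omega)\bar\mu\le L$ and $0$, with relative variance $\omega$. Also $c_\star=R$ and $\sigma_\star=0$. With probability $(1+1/\omega)^{-T}$, client 1 is never drawn and $W=\{0\}$. Hence
$$T\ge\frac\Lambda{\log(1+1/\omega)}\ge\omega\Lambda.\tag{11}$$
Both (10) and (11) allow any number of rounds per cohort.

In the remaining families, $n=2b$ and each pair $C_j=\{2j-1,2j\}$ is drawn with probability $1/b$. Thus $f_{C_j}=(f_{2j-1}+f_{2j})/2$. We take all $\mu_i=\bar\mu$ and put $\lambda=(L-\bar\mu)/4$.

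**Family 3: tensor product.** Apply Lemma 7 with $\ell=2K+1$ and $s=\sqrt{\bar\mu/\lambda}=2/\sqrt{\kappa-1}$. Work in $(\mathbb R^\ell)^{\otimes b}$, and let $P^{(j)},Q^{(j)}$ act on factor $j$. Define
$$c_\star=Rc^{\otimes b},\qquad A_{2j-1}=\bar\mu I+2\lambda P^{(j)},\qquad A_{2j}=\bar\mu I+2\lambda Q^{(j)},$$
$$v_{2j-1}=v_{2j}=\lambda\big(s^2I+P^{(j)}+Q^{(j)}\big)c_\star.$$
All Hessians lie between $\bar\mu I$ and $LI$. Every cohort is minimized at $c_\star$, so $\sigma_\star=0$.

For nonnegative integers $k_1,\dots,k_b$, let
$$\mathcal E(k_1,\dots,k_b):=\big(E_{k_1}^\perp\otimes\cdots\otimes E_{k_b}^\perp\big)^\perp.$$
This space grows with each $k_j$. By Lemma 7(a), it contains $v_{2j}$ when $k_j\ge1$. By Lemma 7(b) and symmetry of the matrices, it is $A_{2j-1}$-invariant for odd $k_j$ and $A_{2j}$-invariant for even $k_j$.

During the $r$th round of pair $j$, we may therefore take $k_j=2r-1$ for the first client's calls and $k_j=2r$ for the second's. If pair $j$ receives $r_j$ rounds in total, then $W\subseteq\mathcal E(2r_1,\dots,2r_b)$.

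With probability at least $1-T^2/b$, the $T$ drawn pairs are distinct, and then every $2r_j<\ell$. Consider the unit tensor with factor $e_\ell$ at the drawn indices and factor $c$ elsewhere. It is orthogonal to $W$, and its inner product with $c_\star$ is $Rc_\ell^T$. Letting $b\to\infty$ gives
$$\varepsilon\ge R^2\cosh^{-2T}\xi,\qquad\xi:=\frac{12K}{\sqrt{\kappa-1}}.$$
Since $2\log\cosh\xi\le\min\{\xi^2,2\xi\}$,
$$T\ge\Lambda\max\left\{\frac{\kappa-1}{144K^2},\frac{\sqrt{\kappa-1}}{24K}\right\}.\tag{12}$$
Inequalities (10)–(12) and $T\ge1$ prove the lower bound of Theorem 4.

Now suppose that a method succeeds with $N$ rounds in total. It uses at most $N$ cohorts, so (10) and (11) give $N=\Omega(1+\nu+\omega\Lambda)$. Family 3 with $b=1$ and $\ell=2N+1$ gives $\varepsilon\ge R^2\cosh^{-2}(12N/\sqrt{\kappa-1})$, so $N=\Omega(\sqrt\kappa\Lambda)$. It remains to prove $N=\Omega(\sqrt{\kappa\nu})$ for $\nu>0$.

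**Family 4: direct sum.** Put $b=\lceil\nu/4\rceil$, $s=\sqrt{b\bar\mu/\lambda}$ and $k=\lfloor1/(12s)\rfloor$. If $k=0$, then $\kappa-1<576b$. In that case $\sqrt{\kappa\nu}=O(1+\nu)$, and we are done.

Otherwise, apply Lemma 7 with $\ell=2k+1$. Then $2\ell s\le1/2$, so $c_\ell^2>3/4$. Work in $(\mathbb R^\ell)^b$ with
$$c_\star=\sqrt{4\varepsilon/b}\,(c,\dots,c),\qquad\|c_\star\|^2=4\varepsilon\le R^2.$$
Let $P^{[j]},Q^{[j]}$ act as $P,Q$ on summand $j$ and as zero elsewhere. Let $c_\star^{[j]}$ be the projection of $c_\star$ onto that summand. Define
$$A_{2j-1}=\bar\mu I+2\lambda P^{[j]},\qquad A_{2j}=\bar\mu I+2\lambda Q^{[j]},$$
$$v_{2j-1}=v_{2j}=\lambda\big(s^2I+P^{[j]}+Q^{[j]}\big)c_\star^{[j]}.$$
Then $\nabla f_{C_j}(c_\star)=\bar\mu(c_\star-bc_\star^{[j]})$. These vectors average to zero, and each has squared norm $4\varepsilon\bar\mu^2(b-1)\le\sigma^2$. The instance therefore belongs to the class and has solution $c_\star$.

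As in Family 3, Lemma 7 gives $W\subseteq\bigoplus_jE_{2r_j}$. If $N\le bk/2$, then at least $b/2$ pairs have $r_j\le k$. This implies
$$\operatorname{dist}^2(c_\star,W)\ge\frac b2\cdot\frac{4\varepsilon}b\cdot\frac34=\frac{3\varepsilon}2,$$
which contradicts Lemma 6. Therefore
$$N>\frac{bk}2\ge\frac b{48s}\ge\frac{\sqrt{(\kappa-1)\nu}}{192}.$$
This completes the proof of Theorem 5. ∎
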